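# The Dimension Stays in the Exponent: Conditional Lower Bounds for Games and Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

An equilibrium can be found in time $n^{O(k)}$ in a $k\times n$ two person game, in a $k$-dimensional geometric imitation game with $n$ strategies, and in a Fisher market of size $n$ with $k$ goods, $k$ buyers and separable piecewise linear concave utilities. We show that in each case the exponent must grow linearly with $k$, provided that End-of-Line instances of size $s$ require time $2^{\Omega(s)}$. For $k\times n$ games this holds even for approximate equilibria with inverse polynomial error. Under a weaker assumption, which follows from the exponential time hypothesis for PPAD, we exclude running times $2^{k^{O(1)}}n^{O(k^{1-\eta})}$ for every $\eta>0$. Both results come from an unconditional reduction that trades dimension against the number of strategies.

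**Keywords:** Imitation games, Nash equilibrium, low rank games, support enumeration, Fisher markets, PPAD, parameterized complexity.

## 1 Introduction

We prove that if the standard PPAD-complete problem is exponentially hard, then the time needed to solve a low dimensional game or market has an exponent proportional to the dimension. The bound applies to every algorithm, and to the task of finding any one equilibrium.

The question arises in McLennan and Tourky (2005). Points $x_1,\dots,x_m,y_1,\dots,y_m\in\mathbb R^k$ define a *geometric imitation game*, in which the mover's payoff matrix has entries $-\|x_i-y_j\|^2$. An *I-equilibrium* of a square matrix $D$ is a probability vector $\rho$ supported on the indices that maximize $(D\rho)_i$. Their algorithm for Kakutani fixed points computes an I-equilibrium of such a game at every iteration. To show that this step remains manageable they prove that, for generic points, Lemke paths have $O(m^{k+1})$ edges.

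One would like to remove $k$ from the exponent, and linear programming suggests that this might be possible. A polytope of dimension $k$ with $n$ facets can have $n^{\Omega(k)}$ vertices, yet a linear function can be maximized over it with $f(k)\,n$ operations (Megiddo (1984), Clarkson (1995)). Zero sum $k\times n$ games are solved equally quickly.

Our evidence that nothing similar happens for general equilibrium problems rests on End-of-Line, which is defined in Section 3. Let $s$ be the size of the circuit describing an instance. We consider two hypotheses.

> **(H)** There is $\delta>0$ such that End-of-Line cannot be solved in time $O(2^{\delta s})$.
>
> **(H⁻)** There is no $\eta>0$ such that End-of-Line can be solved in time $2^{O(s^{1-\eta})}$.

The exponential time hypothesis for PPAD of Babichenko et al. (2016) and Rubinstein (2016) asserts that time $2^{\tilde\Omega(s)}$ is needed. It implies (H⁻), and (H) is its strengthening without the logarithmic factors.

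Under (H) we show that time $n^{\Omega(k)}$ is necessary for three problems: $k\times n$ games, geometric imitation games of dimension $k$, and Fisher markets with $k$ goods and $k$ buyers whose utilities are separable, piecewise linear and concave. Also under (H), support enumeration is optimal up to a constant factor in the exponent for games of all proportions, from very thin to square. Under (H⁻) the exponent cannot be lowered to $k^{1-\eta}$, even at the price of a factor $2^{k^{O(1)}}$. Some hypothesis is unavoidable, since all of these conclusions fail if P = NP.

The proofs pass through the fixed point equation

$$z=\varphi_1(z_1)+\dots+\varphi_K(z_K),\qquad z\in\mathbb R^K, \tag{1}$$

in which each $\varphi_i$ traces a polygonal curve in $\mathbb R^K$. The main step encodes an End-of-Line instance of size $\kappa\ell$ in such an equation, using $O(\kappa)$ curves with $O(4^\ell)$ corners each. Each coordinate carries about $\ell$ bits. The difficulty is that a continuous map cannot read bits reliably from a real number. The usual remedy is to average over many copies of the circuit, which would multiply the dimension. We use instead a two dimensional clock that runs backwards whenever the reading is unreliable.

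Section 2 discusses earlier work. Section 3 constructs the equation (1). Sections 4 and 5 turn it into games and markets. Section 6 derives the bounds on running times, and Section 7 describes what is left open.

## 2 Historical Background

Papadimitriou (1994) introduced the class PPAD. Daskalakis et al. (2009) and Chen et al. (2009) proved that finding a Nash equilibrium is complete for it, the latter for two players and inverse polynomial error. Chen and Teng (2009) and Vazirani and Yannakakis (2011) did the same for Fisher markets with separable piecewise linear concave utilities. In these reductions the dimension is polynomially related to the size of the instance, so they are consistent with a running time of $2^{O(k)}n^{O(1)}$. The long paths of Morris (1994) and Savani and von Stengel (2004) concern particular pivoting methods.

On the positive side, Lipton et al. (2003) solve games in which both payoff matrices have rank at most $k$ in time $n^{O(k)}$. Alon et al. (2013) find an $\varepsilon$-equilibrium in time $(1/\varepsilon)^{O(k)}n^{O(1)}$ when the sum of the matrices has rank $k$. Exact equilibria under that weaker condition are PPAD-hard already for constant rank (Mehta (2018)). Devanur and Kannan (2008) compute market equilibria in polynomial time when the number of goods is fixed. Hermelin et al. (2013) remove $k$ from the exponent of $n$ for $k\times n$ games in which the number of distinct payoffs is bounded.

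Known parameterized hardness results, such as that of Estivill-Castro and Parsa (2009) for equilibria of small support, concern objects that need not exist. We know of no earlier result excluding time $f(k)\,n^{O(1)}$ for the problems treated here. The closest predecessors are Babichenko et al. (2016) and Rubinstein (2016), who derive quasi-polynomial lower bounds for constant error in square games from assumptions of exponential hardness.

Several of our ingredients are borrowed. Those two papers let one pure strategy represent a block of variables. Checking many bits with one sum of integers underlies the lower bound for $k$-SUM of Pătraşcu and Williams (2010). Encoding a path as a current that opposes the surrounding flow goes back to Hirsch et al. (1989). Equalizing the probabilities of blocks by a game of hide and seek is standard since Daskalakis et al. (2009). The quadratic loss that makes a player track a mean is the device of McLennan and Tourky (2005). Assigning one consumer to each good is in the spirit of Debreu (1974).

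## 3 From End-of-Line to Table Systems

An instance of *End-of-Line* is a Boolean circuit of fan-in two computing maps $S,P:\{0,1\}^\nu\to\{0,1\}^\nu$. Its *size* $s$ counts inputs and gates. There is an edge from $u$ to $v$ if $u\neq v$, $S(u)=v$ and $P(v)=u$. The vertex $0$ has an outgoing edge and no incoming edge. A *solution* is a vertex other than $0$ that has an edge of one of the two kinds but not of both.

A *table system of type* $(K,L,M)$ consists of continuous maps $\varphi_1,\dots,\varphi_K:\mathbb R\to[-M,M]^K$, where $M$ is a positive integer. Each $\varphi_i$ has at most $L$ *nodes*, which are integers in $[-M,M]$. It takes integer values at the nodes, is affine between consecutive nodes, and is constant on the two remaining half lines. A *solution* is a point $z$ at which (1) holds with error at most $1$ in each coordinate.

### 3.1 The clock

Let $[r]=\max\{0,\min\{r,1\}\}$. For $w\in\mathbb R^2$ let $|w|$ be the Euclidean norm, and put

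$$\chi^\pm(w)=[\tfrac12\pm4w_2],\qquad t(w)=[-4w_1-1],\qquad \zeta(w)=[4\|w\|_\infty-1].$$

Note that $\chi^++\chi^-=1$. Let

$$U=\{w: w_1\ge-\tfrac14,\ |w_2|\le\tfrac1{16}\}.$$

On $U$ we have $t=0$ and $\chi^+\ge\frac14$. A *formula* is an expression built from rational affine functions and the binary operations max and min.

**Lemma 1.** *There are $\gamma\in(0,\frac18]$ and a map $\Gamma:[-6,6]^2\times[0,1]^2\to[-5,5]^2$, given by formulas, such that $\|\Gamma(w,\omega,\sigma)-w\|_\infty\le\gamma$ has the following consequences.*

*(a) At least one of these conditions holds:*

- *(i) $\|w\|_\infty<\frac1{16}$;*
- *(ii) $w$ is in the interior of $U$ and $\sigma>0$;*
- *(iii) $|w|>\frac34$ and $\frac25<\omega<\frac35$.*

*(b) The conditions $w\in U$, $\sigma=1$ and $\omega=\chi^+(w)$ do not all hold.*

*Proof.* Choose a continuous $\psi:\mathbb R^2\to[0,1]$ that vanishes outside the interior of $U$ and equals $1$ on $\{w_1\ge0,\ w_2=0\}$. Let $\mathrm{Rot}_\alpha$ be rotation through the angle $\alpha$, and set

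$$\Gamma_0(w,\omega,\sigma)=\mathrm{Rot}_\alpha\frac{w}{\max\{|w|,\frac12\}}-(3\sigma\psi(w),0),\qquad \alpha=(2\omega-1)[2|w|-1].$$

Suppose that $\Gamma_0(w,\omega,\sigma)=w$. If $\sigma\psi(w)>0$, then (ii) holds. Otherwise comparison of norms gives $w=0$ or $|w|=1$. In the latter case $\alpha=0$, so $\omega=\frac12$. Thus (a) holds.

Suppose also that the three conditions in (b) hold. Then $\alpha=8w_2[2|w|-1]$ and

$$\mathrm{Rot}_\alpha\frac{w}{\max\{|w|,\frac12\}}=w+(3\psi(w),0).$$

Each of four cases is impossible.

- If $w_2=0$ and $w_1\ge0$, the right side has norm at least $3$.
- If $w_2=0$ and $w_1<0$, the equation gives $w_1=3\psi(w)\ge0$.
- If $w_2\ne0$ and $|w|\le\frac12$, it gives $2w_2=w_2$.
- If $w_2\neq0$ and $|w|>\frac12$, then $w_1>0$, and $\alpha$ has the sign of $w_2$ with $0<|\alpha|\le\frac12$. The left side makes a larger angle with the positive first axis than $w$ does, while the right side does not.

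The triples violating (a) or (b) therefore form a compact set on which $\Gamma_0\neq w$. Choose $\gamma\le\frac18$ so that $\|\Gamma_0-w\|_\infty\ge3\gamma$ on this set. By the lattice form of the Stone–Weierstrass theorem there are formulas $\Gamma$ within $\gamma$ of $\Gamma_0$. Their values lie in $[-5,5]^2$ because $|\Gamma_0|\le4$. ■

We fix $\Gamma$ and $\gamma$. They do not depend on the instance.

### 3.2 Evaluating a circuit

Take an instance of size $s$ and positive integers $\kappa,\ell$ with $\kappa\ell\ge s$. Put $N=2^\ell$. After adding isolated vertices we may identify the vertex set with $\{0,\dots,N-1\}^\kappa$. Write $S^+=S$ and $S^-=P$. Let $E^+(u)$ and $E^-(u)$ be the indicators that $u$ has an outgoing and an incoming edge. Each pair $(S^\pm,E^\pm)$ is computed by a circuit with $O(\kappa\ell)$ gates.

The *lookup* of a function $g$ on $\{0,\dots,J\}$ is the function on $\mathbb R$ that equals $g(p)$ on $[p-\frac14,p+\frac14]$, is affine between these intervals, and is constant beyond them.

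Introduce two vectors of real variables $a^+,a^-\in\mathbb R^\kappa$, which we call *registers*. Let $\hat a^\pm$ be the result of applying to each coordinate the lookup of the identity on $\{0,\dots,N-1\}$.

Fix a sign. List the gates of the corresponding circuit in topological order, and cut the list into $O(\kappa)$ groups of at most $\ell$ gates. Group $j$ reads at most $2\ell$ bits from outside itself. Introduce a variable $g_j$, whose intended value is the integer below $N^2$ having these bits as its binary digits.

Each of these bits is determined by the intended value of a single variable, which is either a coordinate of the register or the variable of an earlier group. We impose the equation

$$g_j=\sum_{r}2^r\cdot(\text{lookup of bit } r\text{, applied to the variable that determines it}). \tag{2}$$

Every output bit of the circuit is also determined by a single variable. Sums of the same kind therefore give expressions $o^\pm$ for the vector $S^\pm$ and $f^\pm$ for the bit $E^\pm$.

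Whatever the values of the variables, $\hat a^\pm$ and $o^\pm$ lie in $[0,N-1]^\kappa$ and $f^\pm$ lies in $[0,1]$. Distances between registers and vertices will be measured in the maximum norm. Induction on $j$ gives the following.

**Lemma 2.** *Suppose that the equations (2) for the sign $\pm$ hold with error at most $\frac14$, and that $a^\pm$ is within $\frac14$ of a vertex $u$. Then $\hat a^\pm=u$, $o^\pm=S^\pm(u)$ and $f^\pm=E^\pm(u)$.*

### 3.3 Following the line

For $r\geq 0$ let

$$\mathrm{mv}(p,q,r)=\max\{p-r,\min\{q,p+r\}\},$$

which is the result of moving from $p$ toward $q$ by at most $r$. It acts coordinatewise on vectors. For $p,q\in[0,N-1]$ it lies between $p$ and $q$, equals $p$ if $r=0$, and equals $q$ if $r\ge N$.

Let $d(r)=[8\,\mathrm{dist}(r,\{0,\dots,N-1\})-1]$. This is $0$ within $\frac18$ of the indicated set, and it is less than $1$ only within $\frac14$ of that set.

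Introduce a clock variable $w\in\mathbb R^2$, and define

$$
\begin{aligned}
m^\pm&=\mathrm{mv}\big(\hat a^\pm,o^\pm,Nt(w)\big),\\
\omega^\pm&=\min\Big\{\chi^\pm(w),\ f^\pm,\ \Big[1-\sum_i d(a_i^\pm)\Big]\Big\},\\
\sigma&=\Big[1-\sum_i\big[8|a_i^+|-1\big]\Big].
\end{aligned}
$$

Put $\omega=\omega^++\omega^-$, which lies in $[0,1]$. The remaining equations are

$$a^\pm=\min\big\{\mathrm{mv}\big(\hat a^\pm,m^\mp,5N\chi^\mp(w)\big),\ N\zeta(w)\big\}, \tag{3}$$

$$w=\Gamma(w,\omega,\sigma). \tag{4}$$

The minimum in (3) is coordinatewise. On all right sides $w$ is understood to be replaced by the nearest point of $[-6,6]^2$. This makes no difference when (4) holds with error at most $\gamma$.

The equations describe a walk along an edge from $u$ to $v$. While the clock crosses the upper half plane, $a^+$ holds $u$ and $a^-$ travels from $u$ to $v$. While it crosses the lower half plane, $a^-$ holds $v$ and $a^+$ catches up. The clock advances when $\omega=1$ and retreats when $\omega=0$. The next result shows that the whole system can rest only at an end of a line.

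**Lemma 3.** *If (2), (3) and (4) hold with error at most $\gamma$, then $\hat a^+$ is a solution of the End-of-Line instance.*

*Proof.* We go through the cases of Lemma 1(a), using Lemma 2 without further mention.

In case (i), $\zeta(w)=0$. Hence $a^+$ is within $\frac18$ of $0$, so $\sigma=1$ and case (ii) also holds.

In case (ii), $a^+$ is within $\frac14$ of $0$. Since $t(w)=0$, we have $\hat a^+=m^+=0$, and also $f^+=1$. Since $\chi^+(w)\ge\frac14$, the right side of (3) for $a^-$ is $0$. Thus $\hat a^-=m^-=0$ and $f^-=0$. The right side of (3) for $a^+$ is now $0$ as well, so $a^+$ is within $\frac18$ of $0$. It follows that $\sigma=1$ and $\omega=\chi^+(w)$, contradicting Lemma 1(b).

So case (iii) holds. Then $\|w\|_\infty>\frac12$ and $\zeta(w)=1$, and the minimum in (3) can be ignored. At least one of $\omega^+,\omega^-$ exceeds $\frac15$.

Suppose that $\omega^+>\frac15$. Then $a^+$ is within $\frac14$ of a vertex $u$, and $E^+(u)=1$. Moreover $\chi^+(w)>\frac15$, so $a^-$ is within $\frac18$ of $m^+$.

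If $\chi^-(w)=0$, then (3) puts $a^+$ within $\frac18$ of $u$. This gives $\omega^+=1$, contrary to (iii). Hence both $\chi^\pm(w)$ are positive, which means that $|w_2|<\frac18$. As $|w|>\frac34$, we get $|w_1|>\frac12$ and $t(w)\in\{0,1\}$.

Consequently $v=m^+$ is a vertex, and $\hat a^-=v$. If $t(w)=0$, then $v=u$ and $m^-=u$. If $t(w)=1$, then $v=S(u)$ and $m^-=P(v)=u$. Either way (3) puts $a^+$ within $\frac18$ of $u$. Both registers are now within $\frac18$ of vertices, so

$$\omega=\chi^+(w)+\chi^-(w)E^-(v).$$

Since $\omega<1$, the vertex $v$ has no incoming edge. Therefore $t(w)=0$ and $v=u$, and $u$ has an outgoing edge but no incoming edge.

It remains to exclude $u=0$. We have $\chi^+(w)=\omega\in(\frac25,\frac35)$, which together with $t(w)=0$ gives $w\in U$. If $u=0$, then $\sigma=1$, and Lemma 1(b) is violated. So $u$ is a solution.

If instead $\omega^->\frac15$, the same argument with the signs exchanged shows that both registers are within $\frac18$ of a vertex with an incoming edge and no outgoing edge. Such a vertex is not $0$, so it is a solution. ■

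**Proposition 4.** *Given an End-of-Line instance of size $s$ and positive integers with $\kappa\ell\ge s$, one can construct in time $(\kappa2^\ell)^{O(1)}$ a table system with*

$$K=O(\kappa),\qquad L=O(4^\ell),\qquad M=(\kappa2^\ell)^{O(1)},$$

*any solution of which yields a solution of the instance by rescaling and rounding.*

*Proof.* Call the following functions of one variable *basic*: the lookups, $d(a_i^\pm)$, $[8|a_i^+|-1]$, and the truncations of $w_1$ and $w_2$ to $[-6,6]$. Each is piecewise affine and is constant outside a bounded interval on either side.

The right sides of (2) are linear combinations of basic functions. Each of the $2\kappa+2$ right sides in (3) and (4) is built from basic functions by affine combinations and a bounded number of binary maxima and minima.

We eliminate the maxima and minima from the inside out. For $\max\{X,Y\}$, introduce a variable $z$ with the equation $z=X-Y$, and replace the maximum by $Y+z_+$, where $z_+$ is the positive part of $z$. For a minimum use $X-z_+$. This adds $O(\kappa)$ variables, and every right side becomes a sum of functions of single variables.

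The new equations are acyclic and the basic functions are bounded. Hence, when these equations hold with error at most $1$, the new variables are bounded by $(\kappa N)^{O(1)}$. We make each $z_+$ constant beyond this bound. By induction along the acyclic order, this does not change the approximate solutions.

Each original equation gives rise to a bounded number of new ones, with coefficients $N^{O(1)}$. Thus there is an integer $\Lambda=N^{O(1)}$ such that error at most $1/\Lambda$ in the enlarged system implies error at most $\gamma$ in (2)–(4).

For each variable, the functions applied to it have a common set of $O(N^2)$ breakpoints. These breakpoints, and the values there, are rationals of magnitude $(\kappa N)^{O(1)}$ with a common denominator that depends only on $\Gamma$. Take $\Lambda$ to be a multiple of this denominator, and multiply all variables by $\Lambda$. The result is a table system of the stated type, and Lemma 3 applies to its solutions. All tables are filled in by direct evaluation. ■

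## 4 From Table Systems to Imitation Games

Fix a table system of type $(K,L,M)$. Let $e_i$ be the $i$th unit vector, and put

$$h_i(r)=\varphi_i(r)-re_i,\qquad H(z)=\sum_{i=1}^K h_i(z_i),\qquad R=KM+2.$$

A solution is a point with $\|H(z)\|_\infty\le1$. Observe that

$$z_i\ge R\ \Rightarrow\ H_i(z)\le-2,\qquad z_i\le-R\ \Rightarrow\ H_i(z)\ge2. \tag{5}$$

Let $T=L+1$. For each $j$ choose integers $-R=z_{j0}\le z_{j1}\le\dots\le z_{jT}=R$ that include the nodes of $\varphi_j$. Put $Q=\max\{T^2,M+R\}$ and $W=8K^2Q^2$.

We define a game with rows $(i,\beta)$ and columns $(j,p)$, where $1\le i,j\le K$, $\beta\in\{0,1\}$ and $0\le p\le T$. The payoffs are

$$
\begin{aligned}
A_{(i,\beta),(j,p)}&=2W+W\,\mathbf 1_{i=j}+\beta\,\big(h_j(z_{jp})\big)_i,\\
B_{(i,\beta),(j,p)}&=2W-\mathbf 1_{i=j}\big(W+(p-\beta T)^2\big).
\end{aligned}
$$

This is a $2K\times K(L+2)$ game with integer payoffs in $[1,4W]$. An *$\varepsilon$-equilibrium* is a pair of mixed strategies from which neither player can gain more than $\varepsilon$ by deviating.

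**Proposition 5.** *Let $\varepsilon=1/(512K^2W)$. From any $\varepsilon$-equilibrium of $(A,B)$ one can compute a solution of the table system in polynomial time.*

*Proof.* Put $\theta=1/(8K)$. Delete every pure strategy that earns more than $\theta$ below a best response, and renormalize. Each player loses probability at most $\varepsilon/\theta$, so the payoff of each pure strategy changes by at most $4W\varepsilon/\theta=\theta/2$. In the new profile every strategy in use is within $2\theta=1/(4K)$ of a best response.

Let $\lambda_i$ be the total probability of the rows $(i,\cdot)$, and $\mu_j$ that of the columns $(j,\cdot)$. Put $\tau=2Q/W=1/(4K^2Q)$. The payoff terms not involving $W$ have absolute value at most $Q$, and they vanish for rows with $\beta=0$ and have one sign for columns. Hence

$$\lambda_i>0\ \Rightarrow\ \mu_i\ge\max\mu-\tau,\qquad \mu_j>0\ \Rightarrow\ \lambda_j\le\min\lambda+\tau.$$

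For an index $i$ maximizing $\lambda_i$, the first implication gives $\mu_i>0$. The second then gives $\max\lambda\le\min\lambda+\tau$. So every $\lambda_i$ is at least $1/K-\tau\ge1/(2K)$. The first implication now applies to all $i$, and shows that $|\mu_i-1/K|\le\tau$.

Let $\xi_j$ be the conditional mean of $\beta T$ among the rows $(j,\cdot)$. Column $(j,p)$ earns

$$2W-\lambda_j\big(W+\xi_j(T-\xi_j)+(p-\xi_j)^2\big).$$

If this column is in use, comparison with the integer nearest to $\xi_j$ gives

$$(p-\xi_j)^2\le\frac14+\frac1{4K\lambda_j}\le\frac34. \tag{6}$$

Thus at most two values of $p$ are used with a given $j$, and they are consecutive. Let $z_j$ be the conditional mean of $z_{jp}$. Since $h_j$ is affine between consecutive points $z_{jp}$, the conditional mean of $h_j(z_{jp})$ is $h_j(z_j)$.

The advantage of row $(i,1)$ over row $(i,0)$ is therefore the $i$th coordinate of $\Delta=\sum_j\mu_jh_j(z_j)$, and

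$$\|K\Delta-H(z)\|_\infty\le K^2\tau Q=\tfrac14.$$

Suppose that $H_i(z)>1$. Then $\Delta_i>3/(4K)$, so row $(i,0)$ is not used and $\xi_i=T$. By (6) the only column $(i,\cdot)$ in use is $(i,T)$, so $z_i=R$. This contradicts (5). The case $H_i(z)<-1$ is symmetric. ■

The next step combines the symmetrization of Gale et al. (1950), in the form used by McLennan and Tourky (2005), with an explicit placement of the points.

**Proposition 6.** *Let $(A,B)$ be a $k\times n$ game with integer payoffs in $[1,V]$. In time $(knV)^{O(1)}$ one can construct a geometric imitation game with $k+n$ strategies in dimension $2k+4$, with integer coordinates of magnitude $(kV)^{O(1)}$, whose I-equilibria yield Nash equilibria of $(A,B)$.*

*Proof.* Let

$$D=\begin{pmatrix}0&A\\ B^{\mathsf T}&0\end{pmatrix}.$$

An I-equilibrium of $D$ puts weight on both blocks. Otherwise the strategies in use would earn $0$ and the others would earn more. Its two normalized blocks are then best responses to each other in $(A,B)$.

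Define vectors in $\mathbb Z^k\times\mathbb Z^k$ as follows. To row $i$ of the game assign $p=(e_i,0)$ and $q=(0,e_i)$. To column $j$ assign $p=(0,B_{\cdot j})$ and $q=(A_{\cdot j},0)$. Then $D_{ab}=\langle p_a,q_b\rangle$ for all indices $a,b$.

Let $J=\max_a\|p_a\|^2$. By Lagrange's theorem $J-\|p_a\|^2$ is a sum of four squares, which exhaustive search finds in the time allowed. Append the four integers to $p_a$ to obtain $x_a$, and append four zeros to $q_b$ to obtain $y_b$. Then

$$-\|x_a-y_b\|^2=2D_{ab}-J-\|q_b\|^2.$$

The last two terms do not depend on $a$, so this matrix has the same I-equilibria as $D$. ■

## 5 From Table Systems to Markets

In a *Fisher market* each good has a positive supply and each buyer has a positive budget. We consider utilities $\sum_ju_j(x_j)$ in which every $u_j$ is piecewise linear, concave and strictly increasing. An *equilibrium* consists of positive prices and an optimal affordable bundle for each buyer, such that demand equals supply. Every buyer then spends her whole budget.

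**Proposition 7.** *From a table system of type $(K,L,M)$ one can construct, in time $(KM)^{O(1)}$, a market of this kind with $K+1$ goods and $K+2$ buyers such that any equilibrium prices yield a solution of the system in polynomial time.*

*Proof.* There are $G=K+1$ goods, numbered $0,\dots,K$. Give each $h_i$ and $\varphi_i$ a coordinate $0$ that is identically zero, and put $h_0=0$. In particular $H_0=0$. Let

$$Z=2G\big(MG+(4MG+2)R\big),\qquad b=8MZG+Z.$$

For $i=0,\dots,K$ and $|r|\le Z$ define the bundle

$$c_i(r)=(8MZ+4Mr)\mathbf 1+Ze_i-h_i(r),$$

where $\mathbf 1=(1,\dots,1)$. The coordinates of $h_i$ have slopes of magnitude at most $3M$. Hence those of $c_i$ have slopes in $[M,7M]$. They are also positive.

Let $-Z=r_1<\dots<r_J=Z$ be equally spaced with step $1/(14MG)$. *Ordinary buyer* $i$, for $i=0,\dots,K$, has budget $b$. Her utility for good $j$ has breakpoints at the $j$th coordinates of $c_i(r_1),\dots,c_i(r_J)$, and its successive slopes are $3^{-1},\dots,3^{-J-1}$.

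There is one more buyer, the *stabilizer*, with budget $G^2b$ and utility $\sum_j\big(x_j+\min\{x_j,Gb\}\big)$. Every good has supply $b+Gb$.

Let $p$ be equilibrium prices. Total money equals the value of the supply, so $\sum_jp_j=G$. Let $j$ be a dearest good and $j'$ a cheapest one. Since $p_j\ge1$, the ordinary buyers together can afford at most $Gb$ units of $j$. So the stabilizer buys some of it. Her marginal utilities lie in $[1,2]$, and optimality gives $p_j\le2p_{j'}$. In particular all prices lie in $[\frac12,2]$.

The cost of $c_i(r)$ is strictly increasing in $r$. It equals $b$ exactly when

$$(4MG+p_i)\,r=Z(1-p_i)+p\cdot\varphi_i(r) \tag{7}$$

if $i\ge1$, and when $4MGr=Z(1-p_0)$ if $i=0$. As $|p\cdot\varphi_i|\le MG$, each of these equations has a unique root $z_i\in(-Z,Z)$, which can be computed from $p$.

Price ratios are at most $2$ and successive slopes differ by a factor of $3$. An ordinary buyer therefore fills a given piece of every good before buying from the next piece of any good. It follows that her bundle and $c_i(z_i)$ lie between the values of $c_i$ at the same two adjacent grid points. They differ by at most $1/(2G)$ in each coordinate. Summing over the ordinary buyers, their total demand $X$ satisfies

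$$\|X-C\mathbf 1+H(z)\|_\infty\le\tfrac12 \tag{8}$$

for some number $C$.

Suppose that $p_j=2p_{j'}$. Then $p_j-p_{j'}\ge\frac12$. Since the prices average to $1$, we get $p_j\ge1+\frac1{2G}$ and $p_{j'}\le1-\frac1{2G}$. By (7) and the choice of $Z$, we have $z_j\le-R$ unless $j=0$, and $z_{j'}\ge R$ unless $j'=0$. Now (5) gives $H_j-H_{j'}\ge2$, and (8) gives $X_{j'}>X_j$. The stabilizer also buys at least as much of $j'$ as of $j$, since otherwise exchanging the two amounts would save money without changing her utility. This is impossible, because the supplies are equal.

Hence $p_j<2p_{j'}$. The stabilizer strictly prefers all of her first pieces to all of her second pieces, so she buys exactly $Gb\,\mathbf 1$. All coordinates of $X$ are then equal. As $H_0=0$, (8) gives $\|H(z)\|_\infty\le1$. ■

## 6 Running Times

We consider three problems, each with a parameter $k$ and a size $n$.

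**(P1)** Find a $1/n$-equilibrium of a game with at most $k$ rows, at most $n$ columns, and integer payoffs in $[1,n]$.

**(P2)** Find an I-equilibrium of a geometric imitation game given by at most $n$ pairs of points of $\{-n,\dots,n\}^k$.

**(P3)** Find rational equilibrium prices for a market as in Section 5 with at most $k$ goods, at most $k$ buyers, and a description of length at most $n$.

Known methods solve each of them exactly in time $n^{O(k)}$. In (P1), Carathéodory's theorem gives an equilibrium that uses at most $k+1$ columns. For $k\le n$, enumerating supports therefore requires $(2n/k)^{O(k)}$ linear programs. In (P2) the best responses to $\rho$ depend only on $\sum_j\rho_jy_j$, so supports of size $k+1$ again suffice. For (P3) one enumerates cells in the manner of Devanur and Kannan (2008). The prices and the buyers' marginal costs of utility are $2k$ variables, each piece of a utility function defines a hyperplane in their space, and within each cell the equilibrium conditions are linear in prices and spending.

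**Theorem 8.** *The following hold for each of (P1), (P2) and (P3).*

*(a) Under (H) there is $c>0$ such that, for every sufficiently large fixed $k$, the problem cannot be solved in time $O(n^{ck})$. In particular it cannot be solved in time $f(k)\,n^{o(k)}$ for any function $f$.*

*(b) Under (H⁻) there are no constants $C\geq1$ and $\eta\in(0,1)$ for which it can be solved in time $2^{O(k^C)}n^{O(k^{1-\eta})}$.*

*Proof.* For any positive integer $\kappa$, take $\ell=\lceil s/\kappa\rceil$. Propositions 4–7 reduce an End-of-Line instance of size $s$ to an instance of the problem with parameter at most $C_0\kappa$ and size

$$n=(\kappa2^{\ell})^{O(1)},$$

where $C_0$ and the implied constant are absolute. The reduction takes time $n^{O(1)}$. Recovering the solution takes time polynomial in $n$ and the length of the answer.

For (a), fix $k\ge C_0$ and take $\kappa=\lfloor k/C_0\rfloor$. For large $s$ we have $\log n=O(s/k)$. An algorithm with running time $O(n^{ck})$ would then solve End-of-Line in time $2^{O((c+1/k)s)}$, with an absolute implied constant. This contradicts (H) when $c$ is small and $k$ is large.

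For (b), take $\kappa=\lceil s^\beta\rceil$ with $\beta=1/(2C)$. Then $k=O(s^\beta)$ and $\log n=O(s^{1-\beta})$. The logarithm of the total running time would be $O(s^{1/2}+s^{1-\beta\eta})$, contradicting (H⁻). ■

In a game with $k$ rows, both payoff matrices and their sum have rank at most $k$. So under (H) the exponents obtained by Lipton et al. (2003) and Alon et al. (2013) cannot be replaced by $o(k)$. The hardness of (P1) is also not caused by degeneracy. If the payoffs are perturbed arbitrarily by at most $1/(2n)$, every exact equilibrium of the perturbed game solves (P1).

Part (b) limits what can be gained by discarding points. Under (H⁻), no polynomial time rule can select from every geometric imitation game a set of $k^{O(1)}$ strategies containing the support of some I-equilibrium. Given such a set, one linear program for each of its subsets would solve (P2) in time $2^{k^{O(1)}}n^{O(1)}$.

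The number $L$ in Proposition 4 does not depend on $\kappa$. This allows us to treat games of all proportions.

**Theorem 9.** *Under (H) there is $c>0$ with the following property. Let $k=k(n)\le n$ be an unbounded positive integer valued function, computable in time $n^{O(1)}$, with $k(n)\le k(n+1)\le k(n)+1$. Then Nash equilibria of $k\times n$ games with payoffs of $O(\log n)$ bits cannot be found in time $(2n/k)^{ck}\,n^{O(1)}$.*

*Proof.* Choose an absolute constant $C_1$ such that Propositions 4 and 5 produce at most $C_1\kappa$ rows and $C_1\kappa4^\ell$ columns. Put

$$\kappa(n)=\Big\lfloor\frac{k}{4C_1}\Big\rfloor,\qquad \ell(n)=\Big\lfloor\log_4\frac{4n}{k}\Big\rfloor,\qquad \Phi(n)=k\log_2\frac{2n}{k}.$$

For large $n$ we have $\kappa(n)\ell(n)=\Theta(\Phi(n))$, with absolute constants. Also $\Phi(n+1)\le4\Phi(n)$, and $\Phi(n)/\log n\to\infty$.

Given an instance of large size $s$, take the least $n$ with $\kappa(n)\ell(n)\ge s$. Then $\Phi(n)=O(s)$ and $\log n=o(s)$. The resulting game has at most $k$ rows, at most $n$ columns, and payoffs of $O(\log n)$ bits. Duplicating strategies makes it exactly $k\times n$, and equilibria of the enlarged game give equilibria of the original. An algorithm with the stated running time would solve End-of-Line in time $2^{O(cs)+o(s)}$. For small $c$ this contradicts (H). ■

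## 7 Concluding Remarks

Assuming (H), the exponent in the bound of McLennan and Tourky (2005) has the right order of growth, whatever method is used in place of Lemke paths. Under the same hypothesis, the same is true of support enumeration and of cell enumeration for markets with few goods and buyers. The reductions themselves are unconditional. An algorithm with running time $f(k)\,n^{O(1)}$ for any of (P1)–(P3) would solve End-of-Line in time $O(2^{\delta s})$ for every $\delta>0$.

Three questions remain open. We have not determined the best constant in the exponent. Our hypotheses measure an instance by the size of its circuit, and we do not know whether hardness in terms of the number of bits in a vertex would suffice. Finally, we have not shown that our hard imitation games occur along the recursion of McLennan and Tourky. The games generated there have additional structure, since each point is placed by an equilibrium of the preceding game, and this may help to explain the speed observed in their experiments.
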